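\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}

\title{Compressed Palimpsests: A Short Proof of the Exponential Length Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A malleable code lets a stored codeword follow an edited message with few
changes. Varshney, Kusuma, and Goyal showed that, for a memoryless source
under stationary editing, embedding the joint typicality graph in a hypercube
asymptotically requires dimension at least $\max(nH(X),2^{nH(Y|X)})$. We prove
this without estimating the size or probability of any typical set. When the
source alphabet has at least two letters and $n$ exceeds an explicit
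threshold, five words obstruct embedding in every dimension, whether or not
the editing is stationary. The same obstruction also constrains codes that do
exist. Under stationary editing, reliable binary block codes that change at
most two bits, with probability tending to one, need length
$2^{nH(Y|X)-o(n)}$. The only limit theorem used for this is the weak law of
large numbers.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onverses} in source coding usually compare two cardinalities:
there must be as many codewords as there are likely messages. More is required
when a stored message $X_1^n$ is later edited into $Y_1^n$ and each rewritten
bit has a cost. Likely pairs of messages should then receive nearby codewords.
Varshney, Kusuma, and Goyal~\cite{VKG08} call this the \emph{palimpsest
problem}.

The best one could ask is that each typical edit flip a single bit. A code of
length $nK$ with this property is an embedding of the joint typicality graph
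$\G^n$ in the hypercube $H_{nK}$, written $\G^n\leadsto H_{nK}$. The main
converse for the problem \cite[Theorem~3]{VKG08} states that if $X$ and $Y$
have the same distribution then, asymptotically,
\begin{equation}
\label{eq:main}
\G^n\leadsto H_{nK}
\quad\Longrightarrow\quad
nK\ge\max\left(nH(X),\,2^{nH(Y|X)}\right).
\end{equation}
Its proof draws on five typicality lemmas to estimate the order and degrees of
$\G^n$, and compares these with the order and degree of the hypercube. The
estimates give each entropy in \eqref{eq:main} up to a vanishing error.

Here we look at the common neighbors of two vertices. In a hypercube there are
at most two, whatever the dimension. In $\G^n$ one can write down two vertices
with three, because typicality is insensitive to the last few letters of a
word. So for a nontrivial alphabet and large $n$, no dimension suffices. This
proves \eqref{eq:main} with no error terms and with no assumption on the
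marginals, an extension anticipated in \cite{VKG08}.

Since this shows that the hypothesis of \eqref{eq:main} is not met, one may
ask what the exponent $H(Y|X)$ means. We answer by counting common neighbors
once more: under stationary editing, the same exponent is forced when
\emph{two} flips are allowed, and such codes exist for every source.

\subsubsection*{Outline and Preview}
Section~\ref{sec:ex} illustrates the obstruction, Section~\ref{sec:bg} reviews
earlier work, and Section~\ref{sec:ps} fixes definitions. The whole proof of
\eqref{eq:main} is Section~\ref{sec:embed}. Section~\ref{sec:flips} treats a
bounded number of flips and is not needed for that proof.
Section~\ref{sec:final} concludes. The variable-length achievability statement
\cite[Theorem~1]{VKG08} is logically separate from \eqref{eq:main}. The
Appendix shows that it needs a correction and proves a corrected form.

\section{Simple Examples}
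\label{sec:ex}

\paragraph{One flip is too few}
Let $X$ be a uniform bit, and let editing complement it with probability
$1/4$. The words $u=(00001111)^m$ and $v=(00011110)^m$ have exactly the joint
statistics of $(X,Y)$. For large $m$, three further letters hardly disturb
these statistics. Each of $u000$, $u001$ is therefore jointly typical with
each of $v010$, $v011$, $v100$. A one-flip code would give two binary strings
three common neighbors, which is impossible.

\paragraph{Two flips are enough}
Reserve one bit for each message, and store a message by setting only its own
bit. Every edit then costs at most two flips. This is the pulse-position
scheme credited to Gallager in \cite{VKG08}. If $X$ and $Y$ have the same
distribution and a vanishing error probability is allowed, only typical
messages need a bit, and the length is $2^{nH(X)+o(n)}$.

\section{Background}
\label{sec:bg}

\subsection{Source Codes as Embeddings}
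The palimpsest problem was introduced in \cite{VKG08} and pursued in
\cite{VKG09,VKG16}. The degree count of \cite{VKG08} is the simplest earlier
proof of \eqref{eq:main} that we know. Wen and Gohari~\cite{WG26} study the
related requirement that nearby messages have nearby codewords. Their
converses compare degrees and clique sizes under an injective graph
homomorphism.

\subsection{Common Neighbors}
Both ingredients of our proof have precedents. It is classical that a
hypercube contains no complete bipartite graph $K_{2,3}$.
Lemma~\ref{lem:balls}, which extends this fact, is a weak form of
Levenshtein's bound on the intersection of two Hamming balls~\cite{Lev01}; we
include its proof. Complete and nearly complete bipartite subgraphs of
typicality graphs and joint type graphs are studied on the exponential scale
by Nazari \emph{et al.}~\cite{Naz10} and by Yu, Anantharam, and
Chen~\cite{YAC21}. We need only five vertices, which the usual rounding of a
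distribution provides. Our contribution is to combine these two observations
in the palimpsest problem.

\section{Problem Statement}
\label{sec:ps}
Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with
distribution $p$ on $\W\times\W$, where $\W$ is finite. Editing is
\emph{stationary} if $X$ and $Y$ have the same distribution, in which case
$H(X|Y)=H(Y|X)$. Storage is binary and logarithms are to base $2$. The code
length $N=nK$ is a positive integer that may depend arbitrarily on $n$. The
hypercube $H_N$ has vertex set $\{0,1\}^N$, with an edge wherever the Hamming
distance $d$ equals $1$.

\begin{defn}
\label{def:graph}
For $x,y\in\W^n$, let $\#(a,b;x,y)$ count the positions $i$ with
$(x_i,y_i)=(a,b)$. The pair $(x,y)$ is \emph{jointly typical} with tolerance
$\delta>0$ if
\begin{equation}
\label{eq:typ}
\sum_{a,b\in\W}\bigl|\#(a,b;x,y)-np(a,b)\bigr|\le n\delta .
\end{equation}
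The vertices of $\G^n$ are the words that occur in jointly typical pairs. Two
distinct words are adjacent if they are jointly typical in at least one order.
\end{defn}

\begin{defn}
An \emph{embedding} $\G^n\leadsto H_N$ is an injective map on vertices that
takes edges to edges.
\end{defn}

These are the definitions of \cite{VKG08}. The marginal typicality also
required there follows from \eqref{eq:typ} by the triangle inequality. We have
discarded loops, which can only make embedding easier.

\begin{defn}
A \emph{block code} of length $N$ has encoders $f_X,f_Y:\W^n\to\{0,1\}^N$ and
a decoder $g:\{0,1\}^N\to\W^n$. With $A=f_X(X_1^n)$ and $B=f_Y(Y_1^n)$, its
error rate and malleability cost are
\[
\Delta=\max\bigl(\Pr[g(A)\ne X_1^n],\,\Pr[g(B)\ne Y_1^n]\bigr),
\qquad M=\tfrac1n E[d(A,B)].
\]
\end{defn}

\section{General Converses}

\subsection{Exact Embedding}
\label{sec:embed}
We begin on the side of the storage medium. Only the case $r=1$ of the lemma
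is used in this subsection.

\begin{lem}
\label{lem:balls}
For an integer $r\ge1$, at most $2N^{r-1}$ words lie within distance $r$ of
both of two distinct words in $\{0,1\}^N$.
\end{lem}
\begin{IEEEproof}
Fix a position where the two words differ. A word within distance $r$ of both
disagrees with one of them there, and disagrees with that same one in at most
$r-1$ other positions. It is determined by which one this is, together with a
list of $r-1$ entries, each a blank or one of the other $N-1$ positions.
\end{IEEEproof}

\begin{thm}
\label{thm:embed}
Let $p$ be any distribution on $\W\times\W$, let $n\ge3$, and let
$n\delta\ge2|\W|^2+6$. If $|\W|\ge2$, then $\G^n$ embeds in no hypercube.
Implication \eqref{eq:main} holds for every $\W$.
\end{thm}
\begin{IEEEproof}
Choose words $u,v$ of equal length with
\[
\#(a,b;u,v)=\lfloor(n-3)p(a,b)\rfloor\qquad\text{for all }a,b\in\W .
\]
Their length is $n-k$, where $3\le k\le|\W|^2+3$. Take any suffixes
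$s,t\in\W^k$. The two arrays $\#(a,b;us,vt)$ and $np(a,b)$ each arise from
$\#(a,b;u,v)$ by adding nonnegative entries of total $k$. Their $\ell_1$
distance is thus at most $2k\le n\delta$, so $(us,vt)$ is jointly typical.

If $|\W|\ge2$ there are at least eight suffixes; pick five distinct ones
$s_1,s_2,t_1,t_2,t_3$. Then $us_1$ and $us_2$ have the three common neighbors
$vt_1,vt_2,vt_3$. An embedding would preserve this configuration, contradicting
Lemma~\ref{lem:balls} with $r=1$. Hence an embedding forces $|\W|=1$. In that
case both entropies vanish, and the conclusion of \eqref{eq:main} is $nK\ge1$.
\end{IEEEproof}

In \cite{VKG08} the tolerance is either fixed or satisfies
$\sqrt n\,\delta\to\infty$. In both regimes the conditions of
Theorem~\ref{thm:embed} hold for all large $n$. The proof of
\cite[Theorem~3]{VKG08} is complete.

\subsection{A Bounded Number of Flips}
\label{sec:flips}
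Now allow $r$ flips per edit, and allow even this limit to fail with vanishing
probability. Again we use two messages that differ only at the end, but we let
the source choose them. No definition of typicality is involved.

\begin{thm}
\label{thm:flips}
Suppose that editing is stationary or that $H(X|Y)>0$. Fix an integer $r\ge1$,
and consider block codes with $\Delta\to0$ and $\Pr[d(A,B)>r]\to0$ as
$n\to\infty$. For every $\eta>0$ and all sufficiently large $n$,
\begin{equation}
\label{eq:flips}
N\ge n(H(X)-\eta)
\qquad\text{and}\qquad
N^{r-1}\ge2^{n(H(Y|X)-\eta)} .
\end{equation}
\end{thm}
\begin{IEEEproof}
The first bound is the usual source coding converse. By the weak law,
$\prod_{i\le n}p(X_i)\le2^{-n(H(X)-\eta/2)}$ with probability tending to one.
At most $2^N$ messages are decoded correctly, so
$1-o(1)\le2^N2^{-n(H(X)-\eta/2)}$.

The second bound is trivial if $H(Y|X)=0$, so under either hypothesis we may
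assume $H(X|Y)>0$. Form $\tilde X_1^n$ from $X_1^n$ by replacing its last
letter with a fresh draw from $p_{X|Y}(\cdot\,|Y_n)$. Then
$(\tilde X_1^n,Y_1^n)$ has the same distribution as $(X_1^n,Y_1^n)$, and
\[
c=\Pr[\tilde X_n\ne X_n]=1-\sum_{a,b}p_Y(b)\,p_{X|Y}(a|b)^2
\]
is positive and independent of $n$. Put $\tilde A=f_X(\tilde X_1^n)$, and let
$F$ be the event that
\begin{enumerate}
\item $\tilde X_1^n\ne X_1^n$;
\item $A,\tilde A,B$ decode to $X_1^n,\tilde X_1^n,Y_1^n$, respectively;
\item $d(A,B)\le r$ and $d(\tilde A,B)\le r$;
\item $\prod_{i<n}p(Y_i|X_i)\le2^{-n(H(Y|X)-\eta/2)}$.
\end{enumerate}
Conditions 2) and 3) have probability tending to one by hypothesis, and 4) by
the weak law. Thus $\Pr[F]\ge c-o(1)$.

Condition on values of $(X_1^n,\tilde X_1^n)$ for which $F$ can occur. These
fix $A$ and $\tilde A$, which are distinct by 1) and 2). By 3) and
Lemma~\ref{lem:balls}, at most $2N^{r-1}$ values of $B$ are compatible with
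$F$, and hence at most that many values $y$ of $Y_1^n=g(B)$. The redrawing did
not involve the first $n-1$ positions, so each such $y$ has conditional
probability at most $\prod_{i<n}p(y_i|X_i)$. Using 4) and averaging,
\[
c-o(1)\le\Pr[F]\le2N^{r-1}\,2^{-n(H(Y|X)-\eta/2)},
\]
which gives the second bound for large $n$.
\end{IEEEproof}

Suppose that $(X_1^n,Y_1^n)$ is jointly typical with probability tending to
one. An injective labeling of $\G^n$ that puts adjacent vertices within
distance two then gives codes as in Theorem~\ref{thm:flips} with $r=2$: encode
vertices by their labels, encode other words arbitrarily, and decode by
inverting the labeling. For $r=2$, \eqref{eq:flips} reads
\[
nK\ge\max\left(n(H(X)-\eta),\,2^{n(H(Y|X)-\eta)}\right).
\]
This is the bound that the degree count of \cite{VKG08} yields, now under a
weaker hypothesis that the pulse-position scheme satisfies. That scheme
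attains the exponent when $X$ and $Y$ are independent and identically
distributed.

\begin{rem}
Some definitions of typicality, unlike the one in \cite{VKG08}, forbid letter
pairs of probability zero. Theorem~\ref{thm:flips} applies to them equally. In
particular, its case $r=1$ still excludes embedding for large $n$ under
stationary editing with $H(Y|X)>0$.
\end{rem}

\begin{rem}
Theorem~\ref{thm:flips} needs some assumption on the source. If $X$ is
constant, one may store $X_1^n$ as the all-zero word and every other message
in pulse-position form. One flip then suffices, whatever $H(Y|X)$ may be.
\end{rem}

\section{Discussion and Conclusions}
\label{sec:final}
The degree of a hypercube grows with its dimension, so a proof by degrees has
to find out how large the degrees of $\G^n$ are. That is the work done by the
typicality lemmas. The number of common neighbors of two vertices does not
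grow, so five explicit words replace all of those estimates.

Under stationary editing with $H(Y|X)>0$, one flip per edit is thus impossible
for long blocks, and two flips are possible only at exponential length. It
follows that the sufficient condition in \cite[Theorem~2]{VKG08}, which is
embeddability of $\G^n$, is not met for such sources when $n$ is large. It
also follows that the one-flip noisy typewriter code of
\cite[Section~VI-A]{VKG08} does not extend to long blocks. The Cartesian
product used there accounts only for edits that change a single letter.

\appendix[Variable-length Coding]
In this appendix $d$ is any edit distance, that is, the path metric of a graph
on the finite binary strings. A single instantaneous code $f$ encodes both
versions, and $nK$ and $nL$ are the expected lengths of $f(X_1^n)$ and
$f(Y_1^n)$.

Join two distinct messages if they can occur as $(X_1^n,Y_1^n)$ in some order.
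Delete edges until each remaining edge joins messages whose codewords are one
edit apart. Let $\rho(f)$ be the least resulting increase in the expected path
distance between $X_1^n$ and $Y_1^n$. For a memoryless distribution $p_Z$ on
$\W^n$, \cite[Theorem~1]{VKG08} asserts that
\begin{equation}
\label{eq:vl}
(K,L,M)=\frac1n\Bigl(1-E\log p_Z(X_1^n),\ 1-E\log p_Z(Y_1^n),\
\Pr[X_1^n\ne Y_1^n]+\rho(f)\Bigr)
\end{equation}
is achievable, where $f$ minimizes $\rho$ among Huffman codes for $p_Z$. The
following form is valid.

\begin{prop}
At its own block length, every instantaneous code $f$ has malleability cost at
most the third entry of \eqref{eq:vl}. Its rates are at most the first two
entries if each $f(w)$ has length at most $1-\log p_Z(w)$, as in a Shannon
code.
\end{prop}
\begin{IEEEproof}
Before deletion the expected path distance is $\Pr[X_1^n\ne Y_1^n]$, and after
an optimal deletion it is larger by $\rho(f)$. Each remaining edge costs one
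edit, so the triangle inequality bounds $d(f(X_1^n),f(Y_1^n))$ by the new path
distance. The rate bounds follow by averaging the lengths.
\end{IEEEproof}

Huffman codes can violate the length condition, with Fibonacci weights as the
standard example~\cite{KN76,AM92}. This can make \eqref{eq:vl} unachievable.
Take $n=1$ and $p_Z=(1,1,1,2,3,5)/13$, which has the Huffman code
\[
00000,\quad00001,\quad0001,\quad001,\quad01,\quad1 .
\]
Let $X$ and $Y$ be independent and uniform on the first two letters. List all
finite binary strings, starting with $00000,00001$, so that any two
consecutive strings have total length at least $10$. This is possible because
the finitely many short strings can be separated by long ones. Let an edit be
one step along the list. Then $\rho(f)=0$, and \eqref{eq:vl} is
$(1+\log13,\,1+\log13,\,1/2)$.

No zero-error code of any block length has both $K\le1.1+\log13$ and
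$M\le0.6$. At block length $1$, the condition $M\le0.6$ makes the two
codewords in use consecutive, so $K\ge5>1.1+\log13$. At block length $n\ge2$
there are $m=2^n$ equally likely codewords. The $i$th and $j$th of them in
list order are at least $|i-j|$ edits apart, so
\[
M\ge\frac1{nm^2}\sum_{i,j=1}^m|i-j|=\frac{2^n-2^{-n}}{3n}
\ge\frac{2n-1/4}{3n}\ge\frac58>0.6 .
\]

\begin{thebibliography}{9}

\bibitem{VKG08}
L.~R. Varshney, J.~Kusuma, and V.~K. Goyal, ``Malleable coding: Compressed
palimpsests,'' arXiv:0806.4722, 2008.

\bibitem{VKG09}
L.~R. Varshney, J.~Kusuma, and V.~K. Goyal, ``Malleable coding with
edit-distance cost,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.

\bibitem{VKG16}
L.~R. Varshney, J.~Kusuma, and V.~K. Goyal, ``On palimpsests in neural memory:
An information theory viewpoint,'' \emph{IEEE Trans. Mol. Biol. Multi-Scale
Commun.}, vol.~2, no.~2, 2016.

\bibitem{WG26}
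Z.~Wen and A.~Gohari, ``Stable source coding,'' arXiv:2601.16680, 2026.

\bibitem{Lev01}
V.~I. Levenshtein, ``Efficient reconstruction of sequences,'' \emph{IEEE
Trans. Inf. Theory}, vol.~47, no.~1, pp. 2--22, 2001.

\bibitem{Naz10}
A.~Nazari, R.~Venkataramanan, D.~Krithivasan, S.~S. Pradhan, and
A.~Anastasopoulos, ``Typicality graphs: Large deviation analysis,''
arXiv:1010.1317, 2010.

\bibitem{YAC21}
L.~Yu, V.~Anantharam, and J.~Chen, ``Graphs of joint types, noninteractive
simulation, and stronger hypercontractivity,'' arXiv:2102.00668, 2021.

\bibitem{KN76}
G.~O.~H. Katona and T.~O.~H. Nemetz, ``Huffman codes and self-information,''
\emph{IEEE Trans. Inf. Theory}, vol.~22, no.~3, pp. 337--340, 1976.

\bibitem{AM92}
Y.~S. Abu-Mostafa and R.~J. McEliece, ``Maximal codeword lengths in Huffman
codes,'' \emph{TDA Progress Report} 42-110, Aug. 1992.

\end{thebibliography}
\end{document}
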